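# Binary Subtrees Govern the Sensitivity that Unitary Operators with Learnable Geometry Gain over Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Unitary propagation on a learned geometry has been proposed as a remedy for oversquashing in Graph Neural Networks (GNNs). On $n$ nodes, diffusion has mean input-output sensitivity $1/n$, whereas unitarity leaves room for $1/\sqrt n$. We define the *gain* of a linear propagator as the spectral norm of its matrix of absolute sensitivities, and we determine which connected graphs allow a polynomial gain. Let $\beta$ be the size of the largest subtree of maximum degree at most three. A quantum walk with suitable edge weights, of unrestricted magnitude, has gain at least $\beta^{1/7}/4$, and on trees a node bias suffices. Conversely, suppose that $\beta=n^{o(1)}$. Then the gain is $n^{o(1)}$ for every nonexpansive spectral filter of a Hermitian matrix supported on the graph, and for every power of a contraction supported on the graph. This holds for all scalar weights, times and depths. On complete $\Delta$-ary trees with $\Delta\ge3$, these propagators have mean sensitivity at most $n^{-1+O(\ln\ln\Delta/\ln\Delta)}$, whereas on complete binary trees a node bias reaches order $n^{-1/2}$. The upper bounds come from a deterministic localization theorem for eigenvectors.

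## 1 Introduction

Many learning problems on graphs require large groups of distant nodes to influence one another. Message passing struggles with such problems because the influence of one node on another is diluted as receptive fields grow. This effect is known as *oversquashing*, and trees are its standard example (Alon and Yahav, 2021). It is usually measured by the Jacobian $\partial X_u^{(L)}/\partial X_v$, which has been bounded through curvature, commute times and effective resistance (Topping et al., 2022; Di Giovanni et al., 2023; Black et al., 2023).

These bounds rest on powers of a nonnegative matrix, so it is natural to try to escape them with waves. Antisymmetric and unitary layers (Gravina et al., 2023; Kiani et al., 2024) follow this route. Berlureau (2025) combines a Continuous-Time Quantum Walk (CTQW) with a learned node bias $\mu$, and shows that the bias can create a constant sensitivity between two leaves of a star. Zosso et al. (2026) develop the same bias for polynomial filters. However, norm preservation controls only the sum of the *squared* sensitivities, and a unitary layer may still leave almost every pair of nodes nearly disconnected. It has remained unclear whether some choice of geometry prevents this.

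In this work, we show that the answer depends on the size $\beta$ of the largest subtree of maximum degree at most three. A CTQW with freely chosen edge weights has a polynomial gain over diffusion, in the sense of Section 3, if and only if $\beta$ is polynomial in $n$. When it is not, no stable linear propagator built from a single scalar-weighted matrix on the graph has a polynomial gain either. The obstruction is that a small separator perturbs a Hamiltonian by a matrix of small rank, and such a perturbation can spread the eigenvectors only slightly. We then obtain nearly matching bounds on complete trees, and we separate node biases from edge weights on cliques.

## 2 Setup and notations

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes. A matrix $M\in\mathbb C^{V\times V}$ is *local* if $M_{uv}=0$ whenever $u$ and $v$ are distinct and not adjacent. We write $\|M\|$ for the spectral norm and $|M|$ for the entrywise modulus. A *contraction* is a matrix with $\|M\|\le1$. For $\tau\subseteq V$, $P_\tau$ is the coordinate projection onto $\tau$. The spectral projections of a Hermitian matrix are denoted by $I_\lambda$. Inner products are antilinear in the first argument.

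Given edge weights $w$, let $L_w$ be the weighted combinatorial Laplacian. The biased Laplacian $L_\mu$ of Berlureau (2025) is the case $w_{uv}=\frac12(\mu(u)+\mu(v))$, and it is linear in $\mu$. We study layers $X\mapsto FXW$, in which the sensitivity of node $u$ to node $v$ is $|F_{uv}|\,\|W\|$.

**Definition 2.1 (Stable propagators).** *A matrix $F$ is a stable propagator on $G$ if it has one of the following forms:*

1. *$F=f(H)$, where $H$ is local and Hermitian and $|f|\le1$ on its spectrum;*
2. *$F=f(M)$, where $M$ is a local contraction and $f$ is a polynomial with $|f|\le1$ on the unit disc.*

The first class contains heat kernels, CTQWs, nonexpansive Chebyshev filters of any degree, and the unitary $e^{ik\arccos\hat A}$ that Berlureau (2025) builds from the normalized adjacency matrix $\hat A$. The second contains $M^L$ for every depth $L$, with possibly directed, signed or complex weights.

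The letters $c$ and $C$ denote positive absolute constants. All proofs are given in the appendices.

## 3 Long-range dependencies

### 3.1 Gain over diffusion

**Definition 3.1.** *The gain and the mean sensitivity of $F$ are*

$$\Gamma(F)=\big\|\,|F|\,\big\|\qquad\text{and}\qquad s(F)=\frac1{n^2}\sum_{u,v}|F_{uv}|.$$

The same norm is the *interference producing capacity* of Stahlke (2014), and Schild et al. (2018) use it to measure the localization of electrical flows. In our setting, it measures how strongly one group of nodes can depend on another.

**Proposition 3.1.** *For all nonempty $A,B\subseteq V$,*

$$\frac1{|A||B|}\sum_{u\in A,\,v\in B}|F_{uv}|\le\frac{\Gamma(F)}{\sqrt{|A||B|}}.$$

*In particular, $s(F)\le\Gamma(F)/n$. Moreover, some pair $A,B$ attains the first bound up to a factor $1+\ln n$.*

Every heat kernel $e^{-L_w}$ is doubly stochastic, so it has $\Gamma=1$ and $s=1/n$ whatever the geometry. A contraction has Frobenius norm at most $\sqrt n$, so it has $\Gamma\le\sqrt n$ and $s\le n^{-1/2}$.

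Let $\Gamma_{\rm node}(G)$, $\Gamma_{\rm edge}(G)$ and $\Gamma^*(G)$ be the suprema of the gain over, respectively, the walks $e^{-iL_\mu}$ with $\mu>0$, the walks $e^{-iL_w}$ with $w>0$, and all stable propagators. Time is absorbed in the scale of the weights. Then

$$1\le\Gamma_{\rm node}(G)\le\Gamma_{\rm edge}(G)\le\Gamma^*(G)\le\sqrt n.$$

### 3.2 Binary subtrees

Let $\beta=\beta(G)\ge2$ be the largest number of nodes in a subtree of $G$, not necessarily induced, of maximum degree at most three. Our main result bounds the best gain on both sides in terms of $\beta$.

**Theorem 3.1.** *For every connected graph $G$ with $n\ge2$ nodes,*

$$\frac14\,\beta^{1/7}\;\le\;\Gamma_{\rm edge}(G)\;\le\;\Gamma^*(G)\;\le\;\left(\frac{2\ln n}{\ln\beta}\right)^{C\ln\beta}.$$

*If $G$ is a tree, the lower bound also holds for $\Gamma_{\rm node}(G)$.*

For $\beta=n^b$, the two bounds read $n^{b/7}/4$ and $n^{Cb\ln(2/b)}$. This gives a dichotomy.

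**Corollary 3.1.1.** *Along any sequence of connected graphs with $n\to\infty$,*

$$\beta=n^{o(1)}\iff\Gamma_{\rm edge}=n^{o(1)}\iff\Gamma^*=n^{o(1)}.$$

*On trees, these conditions are also equivalent to $\Gamma_{\rm node}=n^{o(1)}$.*

Thus, whenever some stable propagator has a polynomial gain, so does a CTQW with suitable edge weights. The upper bound also extends to nonlinear networks.

**Corollary 3.1.2.** *Consider $L$ layers $X\mapsto\sigma_l(F_lXW_l)$. Suppose that each $F_l$ is a stable propagator, held fixed under differentiation, that $\|W_l\|\le1$, and that $\sigma_l$ acts node by node and is $1$-Lipschitz. Wherever the derivatives exist, the matrix with entries $\|\partial X^{(L)}_u/\partial X_v\|$ has norm at most $\Gamma^*(G)^L$.*

## 4 Limits of quantum and classic dynamics

### 4.1 Low-rank hierarchies

Cutting all the edges at $k$ nodes changes a local matrix by a matrix of rank at most $2k$, however many components this creates. As in divide-and-conquer eigensolvers (Cuppen, 1981), we iterate such changes.

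**Definition 4.1.** *A hierarchy of height $h\ge1$ for a square matrix $M$ consists of successively finer partitions $\mathcal P_0,\dots,\mathcal P_h$ of its index set and of matrices $M_0=M,M_1,\dots,M_h$. The partition $\mathcal P_0$ has a single block, and $M_j$ is block diagonal for $\mathcal P_j$. A block may stay unsplit, and its occurrences at different levels are treated as distinct.*

*For $\sigma\in\mathcal P_j$ with $j<h$, set*

$$r_\sigma=\max\{1,\operatorname{rank}((M_j-M_{j+1})P_\sigma)\}.$$

*For $\tau\in\mathcal P_j$, let $R_\tau$ be the product of $r_\sigma$ over its $j$ ancestors. The cost of the hierarchy is $R=\max_{\tau\in\mathcal P_h}R_\tau$. The hierarchy is Hermitian (resp. contractive) if every $M_j$ is Hermitian (resp. a contraction). It is complete if $\mathcal P_h$ consists of singletons.*

Write

$$\Lambda(N,h)=\Big(2000\,\Big(2+\frac{\ln N}h\Big)\Big)^{2h}.$$

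**Theorem 4.1 (Deterministic localization).** *Let $H$ be an $N\times N$ matrix with a Hermitian hierarchy of height $h$ and cost $R$. Then $H$ has an orthonormal eigenbasis $(\phi_k)$ such that, for all $x\in\mathbb C^N$,*

$$\sum_k\Big(\sum_{\tau\in\mathcal P_h}|\langle\phi_k,P_\tau x\rangle|\Big)^2\le R\,\Lambda(N,h)\,\|x\|^2.\tag{1}$$

*Consequently, if a set $Y$ meets each block of $\mathcal P_h$ at most once, then the matrix*

$$Q_{uv}=\sum_\lambda|I_\lambda(u,v)|,\qquad u,v\in Y,$$

*has norm at most $R\,\Lambda(N,h)$.*

Since $|f(H)_{uv}|\le Q_{uv}$ whenever $|f|\le1$, the single matrix $Q$ controls all filters and all times. For a complete hierarchy, taking $x=\mathbf 1$ bounds the average of $\|\phi_k\|_1^2$, which is an effective support size, by $R\,\Lambda(N,h)$.

Related phenomena are known in specific models. They include the failure of quantum ergodicity on metric stars (Berkolaiko et al., 2004), localization for random potentials on the canopy tree (Aizenman and Warzel, 2006), and the multifractality found by physics methods on disordered Cayley trees (Sonner et al., 2017). Theorem 4.1 assumes no randomness and no bound on the entries or the spectral gaps.

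For a single rank-one perturbation of a diagonal matrix, a logarithmic bound can be obtained from triangular truncation (Kwapień and Pełczyński, 1970). Iterating it loses a factor $\ln N$ per level, which is too much on trees of bounded degree. Our proof loses only $O(1+(\ln N)/h)$ per level. It uses the one-bit measurement from phase estimation (Kitaev, 1995), applied to an adaptively chosen Cayley transform.

Dissipation does not help. We show this with a variant of the finite unitary dilation of Egerváry (1954) that preserves the hierarchy and whose dimension does not depend on the degree of the filter.

**Theorem 4.2.** *Let $M$ be an $n\times n$ matrix, $n\ge2$, with a complete contractive hierarchy of height $h$ and cost $R$. For every polynomial $f$ with $|f|\le1$ on the unit disc,*

$$\Gamma(f(M))\le2^hR\,\Lambda(n^3,h).$$

### 4.2 From graphs to hierarchies

Subtrees of maximum degree three are known to control treedepth on trees (Czerwiński et al., 2021). On general graphs treedepth is too large for our purposes, because we can afford to delete $k$ nodes in a single level. The next statement takes advantage of this.

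**Proposition 4.1.** *Every local Hermitian matrix (resp. local contraction) on a connected graph has a complete Hermitian (resp. contractive) hierarchy of height $\lceil5\log_2\beta\rceil$ and cost at most $\beta^5$.*

## 5 What a learned bias can achieve

The lower bound uses resonance. When two systems with the same spectrum are joined by a weak edge, their eigenvectors split evenly between the two sides. Let $\mathcal T_0$ consist of the one-node tree, and let $\mathcal T_{j+1}$ consist of the trees obtained by joining two disjoint members of $\mathcal T_j$ by an edge. These trees appear as obstructions for treedepth in Dvořák et al. (2012). The two halves need not be isomorphic, so their spectra have to be matched at every level.

**Lemma 5.0.1.** *Every $T\in\mathcal T_j$ carries a real symmetric local matrix $H$ with $\Gamma(e^{-iH})\ge\frac23\,2^{j/2}$.*

This Hamiltonian has a free diagonal and free edge weights, whereas a bias has only one nonnegative parameter per node. Nevertheless, a bias can reproduce it inside a high-frequency band. Call an edge of a rooted tree *eligible* if its lower end has a child and has depth divisible by three.

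**Lemma 5.0.2.** *Let $G$ be a rooted tree with at least two nodes, and let $E_0$ be a set of eligible edges. Let $T_0$ be obtained by contracting all the other edges. For every real symmetric matrix $H$ local on $T_0$,*

$$\Gamma_{\rm node}(G)\ge\Gamma(e^{-iH}).$$

## 6 Benchmark topologies

### 6.1 Complete trees

On complete trees, we can control the mean sensitivity itself.

**Theorem 6.1.** *Let $G$ be the complete $\Delta$-ary tree of height $h$, with $\Delta\ge2$ and $h\ge1$.*

*(a) Every stable propagator $F$ and every local Hermitian matrix $H$ satisfy*

$$s(F)\le\frac{(C\ln\Delta)^{2h}}n\qquad\text{and}\qquad\frac1{n^2}\sum_{u,v}\sup_t\big|[e^{-itH}]_{uv}\big|\le\frac{(C\ln\Delta)^{2h}}n.$$

*(b) There is a bias $\mu>0$ such that*

$$s(e^{-iL_\mu})\ge\frac{(c\ln\Delta)^{h-1}}{2\Delta n}\qquad\text{and}\qquad\frac1{n^2}\sum_{u,v}\sup_t\big|[e^{-itL_\mu}]_{uv}\big|\ge\frac{(c\ln\Delta)^{2h-2}}{2\Delta n}.$$

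*(c) If $\Delta=2$, there is a bias $\mu>0$ such that $s(e^{-iL_\mu})\ge1/(5\sqrt n)$.*

On the binary tree, a biased CTQW therefore reaches the largest mean sensitivity that any contraction can have, up to a factor five. For a large fixed $\Delta$ and $h\to\infty$, the best mean sensitivity of a stable propagator is

$$n^{-1+\Theta(\ln\ln\Delta/\ln\Delta)},$$

whose exponent approaches that of diffusion. Letting every pair choose its own readout time does not change this order. Part (b) also shows that the power of the logarithm in Theorem 4.1 cannot be lowered.

### 6.2 Cliques and barbells

Berlureau (2025) observes that a node bias is less expressive than free edge weights. Theorem 4.1 quantifies the loss, because on a clique $L_\mu$ is a diagonal matrix plus a matrix of rank at most two.

**Proposition 6.1.** *On the complete graph,*

$$\Gamma_{\rm node}(K_n)\le C\ln^2n\qquad\text{and}\qquad\Gamma_{\rm edge}(K_n)\ge\sqrt n/5.$$

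*Consider also the barbell made of two cliques of size $n/3$ joined by a path of $n/3$ nodes. For every bias $\mu$, the average of $\sup_t|[e^{-itL_\mu}]_{uv}|$ over $u$ in one clique and $v$ in the other is at most $C(\ln^2n)/n$.*

This is compatible with the barbell experiments of Berlureau (2025), which involve a single query node and a single answer node.

## 7 Conclusion

For stable propagators, a polynomial gain over diffusion is possible exactly when the graph contains a binary subtree of polynomial size. In that case a CTQW with suitable edge weights provides one, and on trees a node bias is enough. Otherwise, no choice of scalar weights, filter or propagation time provides one.

These results concern interactions between groups of nodes. They do not limit routing between a few selected pairs, which is the objective studied by Nagar et al. (2026). They also do not count derivatives taken through the network that computes $\mu$, and they do not cover matrix-valued edge weights. Our constructions use widely separated weights, and we do not claim that training finds them. Finally, the constants are not optimized, so Theorem 6.1(a) improves on the trivial bound only for very large $\Delta$. The smallest branching number at which order $n^{-1/2}$ becomes unreachable remains open.

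## References

M. Aizenman and S. Warzel. The canopy graph and level statistics for random operators on trees. *Mathematical Physics, Analysis and Geometry*, 9, 2006.

U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. In *ICLR*, 2021.

G. Berkolaiko, J. P. Keating, and B. Winn. No quantum ergodicity for star graphs. *Communications in Mathematical Physics*, 250, 2004.

P.-G. Berlureau. Long-range propagation in graph neural networks benefits from learnable geometry and unitary operators. Report, ENS and EPFL, 2025.

M. Black, Z. Wan, A. Nayyeri, and Y. Wang. Understanding oversquashing in GNNs through the lens of effective resistance. In *ICML*, 2023.

J. J. M. Cuppen. A divide and conquer method for the symmetric tridiagonal eigenproblem. *Numerische Mathematik*, 36, 1981.

W. Czerwiński, W. Nadara, and M. Pilipczuk. Improved bounds for the excluded-minor approximation of treedepth. *SIAM Journal on Discrete Mathematics*, 35, 2021.

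F. Di Giovanni, L. Giusti, F. Barbero, G. Luise, P. Liò, and M. Bronstein. On over-squashing in message passing neural networks: The impact of width, depth, and topology. In *ICML*, 2023.

Z. Dvořák, A. C. Giannopoulou, and D. M. Thilikos. Forbidden graphs for tree-depth. *European Journal of Combinatorics*, 33, 2012.

E. Egerváry. On the contractive linear transformations of $n$-dimensional vector space. *Acta Scientiarum Mathematicarum*, 15, 1954.

J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

A. Gravina, D. Bacciu, and C. Gallicchio. Anti-symmetric DGN: a stable architecture for deep graph networks. In *ICLR*, 2023.

M. Kempton, G. Lippner, and S.-T. Yau. Pretty good state transfer in graphs with an involution. arXiv:1702.07000, 2017.

B. T. Kiani, L. Fesser, and M. Weber. Unitary convolutions for learning on graphs and groups. arXiv:2410.05499, 2024.

A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

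S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

E. Nagar, Y.-W. E. Lin, and R. Levie. Beyond oversquashing: Understanding signal propagation in GNNs via observables. arXiv:2605.13383, 2026.

A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In *SODA*, 2018.

M. Sonner, K. S. Tikhonov, and A. D. Mirlin. Multifractality of wave functions on a Cayley tree: From root to leaves. arXiv:1708.04978, 2017.

D. Stahlke. Quantum interference as a resource for quantum speedup. *Physical Review A*, 90, 2014.

J. Topping, F. Di Giovanni, B. P. Chamberlain, X. Dong, and M. M. Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. In *ICLR*, 2022.

M. Zosso, A. Hariri, V. Kawasaki-Borruat, P.-G. Berlureau, and P. Vandergheynst. Geometry-induced diffusion on graphs: Learning task-adaptive propagation for GNNs. arXiv:2602.18141, 2026.

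## Appendix A

### Proof of Theorem 4.1

Let $D$ be a real diagonal matrix with distinct entries. Adding $\varepsilon D$ to every $H_j$ preserves the hierarchy and its cost. The discriminant of $H+\varepsilon D$ is a nonzero polynomial in $\varepsilon$, so the spectrum is simple for all small $\varepsilon>0$. Along a subsequence $\varepsilon\to0$, the eigenbases converge to an eigenbasis of $H$. It therefore suffices to prove (1) when $H$ has distinct eigenvalues $\lambda_1,\dots,\lambda_N$.

Fix $\delta\in(0,\frac12]$, and put $a=1-\delta$ and $p=2a\in[1,2)$.

**Step 1: splitting the spectrum.** Let $y\ge0$ satisfy $\|y\|_p=1$ and $y_k^p<1/5$ for all $k$. We claim that there is a nonreal $z$ such that, with

$$\chi(\lambda)=\frac{\lambda-z}{\lambda-\bar z}\qquad\text{and}\qquad y_k^\pm=y_k\,\frac{|1\pm\chi(\lambda_k)|}2,$$

we have

$$\|y^+\|_p^2+\|y^-\|_p^2\le1-\frac\delta{300}.\tag{2}$$

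Let the random variable $\lambda$ equal $\lambda_k$ with probability $y_k^p$. Choose a shortest closed interval of probability at least $1/5$. Let $t_0$ be its center and $\eta$ its length, which is positive by the assumption on $y$. Set $z=t_0+i\eta$ and

$$Z=\frac{|1-\chi(\lambda)|^2}4=\frac{\eta^2}{(\lambda-t_0)^2+\eta^2}.$$

Then $\|y^-\|_p^2=(\mathbb EZ^a)^{1/a}$ and $\|y^+\|_p^2=(\mathbb E(1-Z)^a)^{1/a}$.

On the chosen interval, $Z\ge4/5$. By minimality, every half-open interval of length $\eta$ has probability less than $1/5$. Hence, with probability at least $1/5$, we have $|\lambda-t_0|\ge2\eta$ and so $Z\le1/5$. Writing $m=\mathbb EZ$, we obtain

$$m\ge\frac4{25}\qquad\text{and}\qquad\operatorname{Var}Z\ge\frac15\cdot\frac12\Big(\frac35\Big)^2>\frac1{30}.$$

The second derivative of $t^a$ is at most $-\delta/2$ on $(0,1]$. Taylor's formula at $m$ thus gives $\mathbb EZ^a\le m^a-\delta/120$. Since $1/a\ge1$ and $m^\delta\ge2/5$,

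$$(\mathbb EZ^a)^{1/a}\le m\Big(1-\frac\delta{120\,m^a}\Big)\le m-\frac\delta{300}.$$

Jensen's inequality gives $(\mathbb E(1-Z)^a)^{1/a}\le1-m$. This proves (2).

**Step 2: a recursion over levels.** For $y\ge0$, define

$$B_j(y,x)=\sum_ky_k\sum_{\tau\in\mathcal P_j}R_\tau^{-1/2}\,|\langle\phi_k,P_\tau x\rangle|,\qquad A_j=\max_{\|y\|_p=\|x\|=1}B_j(y,x).$$

Since $\|y\|_2\le\|y\|_p$, we have $A_0\le1$. Fix $j\ge1$ and a maximizer $(y,x)$.

Suppose first that $y_k^p\ge1/5$ for some $k$. The $k$-th term of $B_j$ is at most $\sum_\tau\|P_\tau\phi_k\|\|P_\tau x\|\le1$. The other coordinates of $y$ have $\ell^p$ norm at most $\sqrt{4/5}<0.9$. Hence $A_j\le1+0.9A_j$, that is, $A_j\le10$.

Otherwise, take $\chi$ from Step 1 and let $U_i=\chi(H_i)$. This matrix is unitary and block diagonal for $\mathcal P_i$. Put $\tilde x=U_jx$ and $x^\pm=(x\pm\tilde x)/2$, so that $\|x^+\|^2+\|x^-\|^2=1$. For $\tau\in\mathcal P_j$, we have $\langle\phi_k,P_\tau x\rangle=\langle U_j\phi_k,P_\tau\tilde x\rangle$. Together with $U_0\phi_k=\chi(\lambda_k)\phi_k$, this gives

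$$\langle\phi_k,P_\tau x\rangle=\sum_\pm\frac{1\pm\overline{\chi(\lambda_k)}}2\,\langle\phi_k,P_\tau x^\pm\rangle+\frac12\big\langle(U_j-U_0)\phi_k,P_\tau\tilde x\big\rangle.\tag{3}$$

By (2) and the Cauchy–Schwarz inequality, the sum over $\pm$ contributes to $B_j(y,x)$ at most

$$B_j(y^+,x^+)+B_j(y^-,x^-)\le A_j\sum_\pm\|y^\pm\|_p\|x^\pm\|\le\Big(1-\frac\delta{600}\Big)A_j.$$

For the last term of (3), write

$$\frac12(U_j-U_0)=\sum_{i<j}\sum_{\sigma\in\mathcal P_i}K_\sigma,\qquad K_\sigma=\frac12(U_{i+1}-U_i)P_\sigma.$$

We have $K_\sigma=P_\sigma K_\sigma P_\sigma$ and $\|K_\sigma\|\le1$. Since $U_i=I+(\bar z-z)(H_i-\bar z)^{-1}$, the resolvent identity gives $\operatorname{rank}K_\sigma\le r_\sigma$. The Frobenius norm therefore satisfies $\|K_\sigma\|_F^2\le r_\sigma$.

Every descendant $\tau\in\mathcal P_j$ of $\sigma$ has $R_\tau\ge R_\sigma r_\sigma$. By the Cauchy–Schwarz inequality over these descendants, level $i$ contributes at most

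$$E_i=\sum_ky_k\sum_{\sigma\in\mathcal P_i}(R_\sigma r_\sigma)^{-1/2}\,\|K_\sigma\phi_k\|\,\|P_\sigma\tilde x\|.$$

Let $g$ be a standard complex Gaussian vector, so that $\mathbb E|\langle v,g\rangle|=\frac{\sqrt\pi}2\|v\|$ for every $v$. Set

$$\xi=\sum_{\sigma\in\mathcal P_i}r_\sigma^{-1/2}\,\|P_\sigma\tilde x\|\,K_\sigma^*g.$$

The summands have disjoint supports. Hence $\mathbb E\|\xi\|^2\le1$ and

$$E_i=\frac2{\sqrt\pi}\,\mathbb EB_i(y,\xi)\le\frac2{\sqrt\pi}A_i.$$

It follows that $A_j\le(1-\delta/600)A_j+\frac2{\sqrt\pi}\sum_{i<j}A_i$.

In both cases, $A_j\le\max\{10,\frac{680}\delta\sum_{i<j}A_i\}$. By induction, $A_j\le(700/\delta)^j$.

**Step 3: choosing the exponent.** Take $\delta=(2+(\ln N)/h)^{-1}$. Since $1/p-1/2\le\delta$, we have $\|y\|_p\le N^\delta\|y\|_2\le e^h\|y\|_2$. Thus

$$\sum_ky_k\sum_{\tau\in\mathcal P_h}|\langle\phi_k,P_\tau x\rangle|\le\sqrt R\,(700e/\delta)^h\,\|y\|_2\,\|x\|.$$

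Maximizing over $y$ and using $700e<2000$ gives (1).

Finally, $Q_{uv}\le\sum_k|\phi_k(u)||\phi_k(v)|$. For $x\ge0$ supported on $Y$, the quadratic form $x^\top Qx$ is therefore at most the left side of (1). As $Q$ is symmetric with nonnegative entries, this bounds its norm. □

### Proof of Theorem 4.2

Replace every $M_j$ by $(1-2\varepsilon)M_j+\varepsilon D$, where $D$ is a diagonal contraction with distinct entries. By continuity, we may assume that $\|M\|<1$ and that $M$ has $n$ distinct eigenvalues.

By Pick's theorem (Garnett, 1981, Theorem I.2.2), a holomorphic function bounded by $1$ on the disc agrees at any $n$ points of the disc with a Blaschke product of degree at most $n$. Hence $f(M)=\Theta(M)$ for such a product $\Theta$. By continuity again, we may assume that its zeros are distinct and nonzero. Then $|\Theta|=1$ on the unit circle, and

$$\Theta(\zeta)=c_0+\sum_{l=1}^m\frac{c_l}{1-a_l\zeta},\qquad m\le n,\quad0<|a_l|<1.$$

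**Step 1: dilating the hierarchy.** Let $Z'$ be a unitary on a finite-dimensional space $\mathcal H\oplus\mathcal H$, with $Z'(x,0)=(T'x,N'x)$. Let $T$ be a contraction with $\operatorname{rank}(T-T')\le r$. We claim that some unitary $Z$ has upper-left corner $T$ and satisfies $\operatorname{rank}(Z-Z')\le2r$.

Put $\mathcal K=\ker(T-T')$ and $N=(I-T^*T)^{1/2}$. On $\mathcal K$ we have $\|Nx\|=\|N'x\|$, so $ON=N'$ on $\mathcal K$ for some unitary $O$. The map $Jx=(Tx,ONx)$ is an isometry. Identifying $\mathcal H$ with $\mathcal H\oplus0$, the isometry $Z'^*J$ fixes $\mathcal K$ pointwise.

Let $\mathcal K'$ be the orthogonal complement of $\mathcal K$ in $\mathcal H$. The space $\mathcal L=\mathcal K'+Z'^*J\mathcal K'$ is orthogonal to $\mathcal K$ and has dimension at most $2r$. Extend $Z'^*J|_{\mathcal K'}$ to a unitary of $\mathcal L$, and then by the identity on $\mathcal L^\perp$. Multiplying this extension on the left by $Z'$ gives the required $Z$.

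Since $M_h$ is diagonal, it is the corner of a direct sum $Z_h$ of $2\times2$ unitaries. Apply the claim in each block of $\mathcal P_j$, for $j=h-1,\dots,0$. We obtain unitaries $Z_j$ on $\mathbb C^V\otimes\mathbb C^2$, block diagonal for $\mathcal P_j$, with corners $M_j$. On a block $\sigma\in\mathcal P_j$, the difference $Z_j-Z_{j+1}$ has rank at most $2r_\sigma$.

**Step 2: reproducing the filter.** In $\ell^2(\mathbb N)$, let $k_a=(1,a,a^2,\dots)$ and $\mathcal E=\operatorname{span}(k_0,k_{a_1},\dots,k_{a_m})$. The right shift is an isometry sending $k_{a_l}$ to $(k_{a_l}-k_0)/a_l$. Its restriction to the span of the $k_{a_l}$ therefore extends to a unitary $S$ of $\mathcal E$.

Add a unit vector $e\perp\mathcal E$, and set $Se=e$. Identify $\mathbb C^2$ with $\operatorname{span}(e,k_0)$, and extend each $Z_j$ by the identity to $\mathbb C^V\otimes(\mathbb Ce\oplus\mathcal E)$. Put $W_j=(I\otimes S)Z_j$.

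Fix $a=a_l$ and $x\in\mathbb C^V$. Let $x'=(I-aM)^{-1}x$, and write $Z_0(x'\otimes e)=Mx'\otimes e+\nu\otimes k_0$. Define

$$\xi=x'\otimes e+\nu\otimes(k_a-k_0).$$

Since $k_a-k_0$ is orthogonal to $e$ and $k_0$, we have $Z_0\xi=Mx'\otimes e+\nu\otimes k_a$. Hence $(I-aW_0)\xi=x\otimes e$. The compression of $(I-aW_0)^{-1}$ to $\mathbb C^V\otimes e$ is thus $(I-aM)^{-1}$, and the compression of $\Theta(W_0)$ is $\Theta(M)$.

**Step 3: applying Theorem 4.1.** Choose $\omega$ on the unit circle outside the spectra of all the $W_j$. The matrices

$$H_j=i(\omega+W_j)(\omega-W_j)^{-1}$$

form a Hermitian hierarchy in dimension at most $n(n+2)\le n^3$, with one final block per node of $V$. By the resolvent identity, its cost is at most $2^hR$. The matrix $\Theta(W_0)$ is a unimodular function of $H_0$. Theorem 4.1 with $Y=V\times\{e\}$ concludes the proof. □

### Proof of Proposition 4.1

A *move* takes a connected block $\sigma$ with at least two nodes and a nonempty set $S\subseteq\sigma$. It replaces $\sigma$ by the singletons of $S$ and the components of $G[\sigma\setminus S]$, at price $2|S|$. A *scheme* is a sequence of moves leading from $\{V\}$ to singletons. Its price is the maximum, over nodes $u$, of the product of the prices of the moves applied to blocks containing $u$.

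Given a scheme of price $\rho$, let $\mathcal P_j$ be the partition after $j$ generations of moves, and set $M_j=\sum_{\tau\in\mathcal P_j}P_\tau MP_\tau$. This operation preserves both Hermitian matrices and contractions. On a block, $M_j-M_{j+1}$ is supported on the rows and columns of $S$, so its rank is at most $2|S|$. Each move has price at least $2$. We thus obtain a complete hierarchy of cost at most $\rho$ and of any integer height at least $\log_2\rho$.

Call a rooted tree *binary* if every node has at most two children. Let $b(G,o)$ be the largest size of a binary subtree of $G$ rooted at $o$, and let $b(G)=\min_ob(G,o)\le\beta(G)$. We show by induction on the number of nodes that $G$ has a scheme of price at most $b(G)^5$. This is trivial for one node. Otherwise, put $b=b(G)\ge2$, and let $T$ be a binary subtree of size $b$ at a minimizing root.

**Attachments to $T$.** For $v\in T$, let $m(v)$ be the size of its smaller child subtree, or $0$ if $v$ has fewer than two children. Let $K$ be a component of $G-V(T)$, and suppose that $v\in T$ has a neighbor in $K$. Then $K$ contains a binary tree with at least $b(K)$ nodes rooted at that neighbor. We can attach this tree to $v$, either in a free position or in place of the smaller child subtree. The maximality of $T$ gives

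$$m(v)\ge b(K).\tag{4}$$

In particular, $b>2b(K)$.

**Counting attachment points.** For $t>0$, fewer than $b/t$ nodes have $m(v)\ge t$. Indeed, suppose that there are $q\ge1$ such nodes, and mark them. Among their $2q$ child subtrees, at most $q-1$ contain a marked node, because such a subtree is determined by any of its highest marked nodes, and this node has a marked ancestor. The remaining subtrees, at least $q+1$ of them, are disjoint and each has at least $t$ nodes.

**The scheme.** Put $k_i=2^{2^i}$, and let $i_*$ be the least $i\ge1$ with $k_i\ge b$. Define

$$S_i=\{v\in T:m(v)\ge b/k_i\}\quad(1\le i<i_*),\qquad S_{i_*}=V(T).$$

These sets are nested, and $|S_i|\le k_i$. In round $i$, apply a move with $S=S_i\cap\sigma$ to each nonsingleton block $\sigma$ meeting $S_i$. For any node, the price of the first $i$ rounds is at most

$$\prod_{l=1}^i2k_l=2^{i-2}k_i^2\le k_{i-1}^5.$$

The nodes of $T$ therefore become singletons at price at most $k_{i_*-1}^5\le b^5$.

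For a component $K$, let $i\ge1$ be least with $k_i\ge b/b(K)$. Then $i\le i_*$ and $k_{i-1}<b/b(K)$. By (4), every neighbor of $K$ lies in $S_i$. So $K$ is a block after round $i$, and later rounds leave it untouched. Continuing inside $K$ by induction gives a total price of at most $(b/b(K))^5\,b(K)^5=b^5$. □

## Appendix B

We use the following Khintchine-type inequality. For independent uniform phases $\theta_k$,

$$\mathbb E\Big|\sum_ke^{i\theta_k}c_k\Big|\ge\Big(\frac12\sum_k|c_k|^2\Big)^{1/2}.\tag{5}$$

Indeed, the sum $S$ satisfies $\mathbb E|S|^4\le2(\mathbb E|S|^2)^2$, and Hölder's inequality gives $\mathbb E|S|^2\le(\mathbb E|S|)^{2/3}(\mathbb E|S|^4)^{1/3}$.

### Proof of Lemma 5.0.1

Let $N=2^j$. We first prove the following claim by induction on $j$.

*For every $\eta\in(0,1)$, there is a nonempty open set $\Omega\subset\mathbb R^N$ of strictly increasing sequences with the following property. For each $T\in\mathcal T_j$, there is a smooth map $H_T$ from $\Omega$ to the real symmetric local matrices on $T$. The matrix $H_T(\lambda)$ has spectrum $\lambda$, and its unit eigenvectors satisfy $\big|\sqrt N|\phi_k(u)|-1\big|<\eta$ for all $k$ and $u$.*

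The case $j=0$ is trivial. Assume the claim for $j$ with a small tolerance $\eta'$, and fix $\lambda^0\in\Omega$. Let $T$ be obtained by joining $T_1,T_2\in\mathcal T_j$ by an edge $xy$. For $a,b\in\mathbb R^N$ and small $\varepsilon$, consider

$$M=\Big(H_{T_1}\big(\lambda^0+\varepsilon(a+b)\big)\oplus H_{T_2}\big(\lambda^0+\varepsilon(a-b)\big)\Big)+\varepsilon N\big(e_xe_y^\top+e_ye_x^\top\big).$$

Let $\phi_k$ and $\psi_k$ be real unit eigenvectors of the two summands at $\varepsilon=0$. Put $c_k=N\phi_k(x)\psi_k(y)$ and $r=(1+\eta')^2$, so that $(1-\eta')^2<|c_k|<r$.

The two-dimensional spectral subspace of $M$ near $\lambda_k^0$ has a smooth orthonormal frame equal to $(\phi_k,\psi_k)$ at $\varepsilon=0$. In this frame, $M-\lambda_k^0$ vanishes at $\varepsilon=0$. It is therefore $\varepsilon$ times a smooth matrix, whose value at $\varepsilon=0$ is

$$\begin{pmatrix}a_k+b_k&c_k\\c_k&a_k-b_k\end{pmatrix}.$$

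This matrix has simple eigenvalues, since $c_k\ne0$. Hence the eigenvalues of $M$ are $\lambda_k^0+\varepsilon\nu_k^\pm(\varepsilon,a,b)$, where $\nu_k^\pm$ and the corresponding eigenvectors are smooth up to $\varepsilon=0$, and

$$\nu_k^\pm(0,a,b)=a_k\pm\sqrt{b_k^2+c_k^2}.$$

Take as base point $\varepsilon=0$, $a=0$ and $b_k=\sqrt{r^2-c_k^2}>0$. There $\nu_k^\pm=\pm r$, and the Jacobian of $\nu$ in $(a,b)$ is invertible. By the implicit function theorem, for every small $\varepsilon$ we can solve smoothly for $(a,b)$ in terms of $\nu$, on a fixed neighborhood of $(\pm r)_k$.

This target does not depend on $T$, and $\mathcal T_{j+1}$ is finite. We can thus use the same $\varepsilon>0$ and the same neighborhood for all $T$, which gives a common open set of spectra.

At the base point, the eigenvectors are combinations of $\phi_k$ and $\psi_k$ with squared coefficients $(1\pm b_k/r)/2$. These tend to $1/2$ as $\eta'\to0$. Taking first $\eta'$, and then $\varepsilon$ and the neighborhood, small enough proves the claim.

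For large $t$, the set $t\Omega$ contains a cube of side $2\pi$. Choose $t\lambda$ uniformly in this cube, and let $H=tH_T(\lambda)$. The phases of $e^{-iH}$ are then independent and uniform. We place the cube around $t\lambda^*$ for a fixed $\lambda^*\in\Omega$, so that, as $t\to\infty$, the eigenprojections of $H$ converge uniformly to those of $H_T(\lambda^*)$. By (5),

$$\liminf_{t\to\infty}\mathbb E\big|[e^{-iH}]_{uv}\big|\ge\frac{(1-\eta)^2}{\sqrt{2N}}\qquad\text{for all }u,v.$$

Since $\Gamma(F)\ge\frac1N\sum_{u,v}|F_{uv}|$ and $1/\sqrt2>2/3$, a small $\eta$ and a large $t$ give the lemma. □

### Proof of Lemma 5.0.2

Let $V_1,\dots,V_N$ be the components of $G-E_0$. Each contains an edge, because its top node has depth divisible by three and has a child.

Upper ends of edges in $E_0$ have depth $2$ modulo $3$, and lower ends have depth $0$ modulo $3$. Consequently, a lower end lies on only one edge of $E_0$, and any edge joining two ends of edges of $E_0$ itself belongs to $E_0$.

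Let $\zeta_i$ be the indicator of the nodes of $V_i$ that lie on no edge of $E_0$. Then $L_{\zeta_i}$ is a Laplacian with positive weights on all the edges of $V_i$ and zero weights elsewhere. Flip signs along the bipartition of $V_i$ and apply the Perron–Frobenius theorem. It shows that the largest eigenvalue of $L_{\zeta_i}$ is simple, with a real unit eigenvector $\psi_i$ whose support is exactly $V_i$.

Rescale $\zeta_i$ so that this eigenvalue is $1$. Put $\zeta=\sum_i\zeta_i$, and let $\Psi$ be the matrix with columns $\psi_i$. Its range is the eigenspace of $L_\zeta$ for the eigenvalue $1$.

Consider an edge of $E_0$ with upper end $y\in V_i$ and lower end $x\in V_{i'}$. The only nonzero off-diagonal entries of $\Psi^\top L_{\mathbf 1_x}\Psi$ are in positions $(i,i')$ and $(i',i)$, and they equal $-\frac12\psi_i(y)\psi_{i'}(x)$. Since $T_0$ is a tree, we can choose the signs of the $\psi_i$ so that these entries have the signs of the corresponding nonzero entries of $H$. Moreover, $\Psi^\top L_{\zeta_i}\Psi=e_ie_i^\top$. Summing over the lower ends $x$, we can therefore find $t_x\ge0$ and $v_i\in\mathbb R$ such that

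$$\nu=\sum_xt_x\mathbf 1_x+\sum_iv_i\zeta_i\qquad\text{satisfies}\qquad\Psi^\top L_\nu\Psi=H.$$

Set $\mu=\omega\zeta+\nu$, which is nonnegative for large $\omega$. The columns of $\Psi H-L_\nu\Psi$ are orthogonal to $\ker(L_\zeta-I)$. So $(L_\zeta-I)\Xi=\Psi H-L_\nu\Psi$ for some matrix $\Xi$. With $\Psi_\omega=\Psi+\Xi/\omega$, we get

$$(L_\mu-\omega I)\Psi_\omega=\Psi_\omega H+O(1/\omega).$$

Duhamel's formula then gives $e^{i\omega}\Psi^\top e^{-iL_\mu}\Psi\to e^{-iH}$ as $\omega\to\infty$.

The columns of $\Psi$ have disjoint supports, so $|\Psi|$ is an isometry. Since $|\Psi^\top F\Psi|\le|\Psi|^\top|F||\Psi|$ entrywise, we obtain $\liminf_{\omega\to\infty}\Gamma(e^{-iL_\mu})\ge\Gamma(e^{-iH})$. By continuity, $\mu$ can be made strictly positive with an arbitrarily small loss. □

### Proof of Theorem 3.1

**Upper bound.** Let $h=\lceil5\log_2\beta\rceil$. Proposition 4.1 and Theorems 4.1 and 4.2 give

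$$\Gamma^*(G)\le2^h\beta^5\Lambda(n^3,h).$$

Put $x=2\ln n/\ln\beta\ge2$. Since $2+3(\ln n)/h\le2x$ and $h=O(\ln\beta)$, the right side is at most $x^{C\ln\beta}$.

**Lower bound on trees.** Every unitary has gain at least $1$, so we may assume that $\beta\ge15$. Let $T$ be a subtree attaining $\beta$, and root $G$ at a leaf of $T$. The edges that are eligible in $T$ are also eligible in $G$. They cut $T$ into pieces with at most $1+2+4+8=15$ nodes, and each piece meets at most nine of them. Contracting the pieces gives a tree of maximum degree at most nine with at least $9^j$ nodes, where $j=\lfloor\log_9(\beta/15)\rfloor$.

In a tree of maximum degree at most nine with $m\ge2$ nodes, the largest branch at a centroid has between $(m-1)/9$ and $m/2$ nodes. So if $m\ge9^j$ and $j\ge1$, some edge has at least $9^{j-1}$ nodes on each side. Recursing, we find a set $E_0$ of eligible edges for which $T_0\in\mathcal T_j$. Lemmas 5.0.1 and 5.0.2, together with $2\log_29<7$, give

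$$\Gamma_{\rm node}(G)\ge\frac23\,2^{j/2}\ge\frac{\sqrt2}3\Big(\frac\beta{15}\Big)^{1/7}>\frac14\,\beta^{1/7}.$$

**Lower bound on general graphs.** Extend $T$ to a spanning tree and apply the previous case to it. Use the resulting edge weights, and give the remaining edges sufficiently small positive weights. □

### Proof of Proposition 3.1

For the inequality, test $|F|$ on normalized indicator vectors. For the converse, let $x\ge0$ be a unit vector with sorted entries $x_1\ge\dots\ge x_n$. It is a nonnegative combination of the normalized indicators of its level sets, and the coefficients sum to

$$\sum_kx_k\big(\sqrt k-\sqrt{k-1}\big)\le\Big(\sum_k\frac1k\Big)^{1/2}\le\sqrt{1+\ln n}.$$

Apply this decomposition to nonnegative leading left and right singular vectors of $|F|$. □

### Proof of Corollary 3.1.2

If the input of layer $l$ changes by a vector of norm $d_v$ at each node $v$, its output at $u$ changes by at most $\sum_v|[F_l]_{uv}|\,d_v$. The matrix of sensitivities is therefore bounded entrywise by $|F_L|\cdots|F_1|$, whose norm is at most $\Gamma^*(G)^L$. □

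## Appendix C

### Proof of Theorem 6.1

Repeatedly deleting the root of each subtree gives a complete hierarchy of height $h$ and cost at most $2^h$. Since $n\le2\Delta^h$, part (a) follows from Theorems 4.1 and 4.2. We now prove (b) and (c).

**Step 1: product eigenvectors.** Fix real numbers $d_1<\dots<d_\Delta$. For $\lambda>0$, the equation

$$\sum_i\frac1{\xi-d_i}=\lambda\tag{6}$$

has $\Delta$ simple roots: one root $\xi_l$ in each gap $(d_l,d_{l+1})$, and one root $\xi_\Delta>d_\Delta$. Let $o_l(\lambda)$ be the normalization of the vector $(1/(\xi_l-d_i))_i$, and write $o_l=o_l(1)$.

The star with $\Delta$ edges of weight $1/(\Delta+1)$ has the simple eigenvalue $1$, with unit eigenvector $\psi\propto(\Delta,-1,\dots,-1)$. It satisfies $\|\psi\|_1^2=4\Delta/(\Delta+1)\ge8/3$. We view each product

$$o_{l_1}\otimes\dots\otimes o_{l_{h-1}}\otimes\psi\tag{7}$$

as a vector supported on the $\Delta^{h-1}$ bottom stars of $G$.

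We claim that there are positive weights, strictly increasing away from the root, for which the vectors (7) are arbitrarily close to distinct eigenvectors of the Laplacian. Moreover, these eigenvectors are nonzero at the root, and their eigenvalues are simple and arbitrarily close to $1$. The star proves the case $h=1$.

For the induction step, let $L$ be such a Laplacian, with root $v$. Join $\Delta$ copies of it to a new root, with weights $w_i=\varepsilon+\varepsilon^2d_i$. For small $\varepsilon>0$, these weights are positive and smaller than all the previous ones.

Let $(\lambda,\phi)$ be one of the eigenpairs of $L$ under consideration. Since $\phi(v)\ne0$, the function $\kappa=1/[(z-L)^{-1}]_{vv}$ has a simple zero at $z=\lambda$. It thus has a local analytic inverse $z(\kappa)$. The vector $g_\kappa=\kappa\,(z(\kappa)-L)^{-1}e_v$ satisfies

$$g_\kappa(v)=1,\qquad(z(\kappa)-L)g_\kappa=\kappa e_v,\qquad\lim_{\kappa\to0}g_\kappa=\phi/\phi(v).$$

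Consider the vector equal to $1$ at the new root and to $\frac{w_i}{w_i-\kappa}g_\kappa$ on copy $i$. It satisfies the eigenvalue equation for $z(\kappa)$ on every copy. At the new root, the equation reads $\sum_iw_i\kappa/(\kappa-w_i)=z(\kappa)$. With $\kappa=\varepsilon+\varepsilon^2\xi$, this becomes

$$\sum_i\frac{(1+\varepsilon d_i)(1+\varepsilon\xi)}{\xi-d_i}=z(\varepsilon+\varepsilon^2\xi).$$

At $\varepsilon=0$ this is (6). The implicit function theorem therefore gives $\Delta$ distinct eigenvalues tending to $\lambda$. They are simple, because $\lambda$ has multiplicity exactly $\Delta$ at $\varepsilon=0$. Their normalized eigenvectors are nonzero at the new root and tend, up to sign, to $o_l(\lambda)\otimes\phi$. Since $o_l(\lambda)$ is continuous in $\lambda$, the claim follows.

**Step 2: independent phases.** As in work on state transfer (Kempton et al., 2017), we use transcendental parameters to exclude relations between eigenvalues. Perturb the $n-1$ weights slightly so that they are algebraically independent over $\mathbb Q$.

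The $j$-th elementary symmetric function of the nonzero eigenvalues is an integer combination of the squarefree monomials of degree $j$ in the weights. Its coefficients are Gram determinants of incidence vectors of edges, which are positive on a tree. Its lexicographic leading monomial is thus $w_1\cdots w_j$. Distinct monomials in these $n-1$ polynomials then have distinct leading terms, so the polynomials are algebraically independent. It follows that the nonzero eigenvalues are algebraically independent, and hence linearly independent over $\mathbb Q$.

By the Kronecker–Weyl theorem, their phases equidistribute on the torus as $t$ varies. A global phase does not change moduli, so we may also treat the phase of the zero mode as independent and uniform. Using (5), we get

$$\sum_{u,v}\sup_t\big|[e^{-itL_w}]_{uv}\big|=\sum_k\|\phi_k\|_1^2$$

and

$$\sup_t\sum_{u,v}\big|[e^{-itL_w}]_{uv}\big|\ge\sum_{u,v}\Big(\frac12\sum_k\phi_k(u)^2\phi_k(v)^2\Big)^{1/2}.$$

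Keep only the eigenvectors from Step 1. Up to an arbitrarily small error, the two right sides are at least

$$\frac83\,\alpha_2^{\,h-1}\qquad\text{and}\qquad\frac8{3\sqrt2}\,\alpha_1^{\,h-1},\tag{8}$$

respectively, where

$$\alpha_2=\sum_l\|o_l\|_1^2\qquad\text{and}\qquad\alpha_1=\sum_{i,i'}\Big(\sum_lo_l(i)^2o_l(i')^2\Big)^{1/2}.$$

These weights come from a positive bias. Give the root a small positive value, and set $\mu(x)=2w_{yx}-\mu(y)$ for each child $x$ of $y$. Since the weights increase away from the root, induction gives $0<\mu(x)<2w_{yx}$. The time can then be absorbed in $\mu$.

**Step 3: choosing the $d_i$.** For (b), take $d_i=i$. There are at least $\Delta/4$ integers $l\in[\Delta/3,2\Delta/3]$. For each of them, write $\xi_l=l+\theta$ with $0<\theta<1$. In (6) with $\lambda=1$, the terms with $i<l$ sum to $\ln\Delta+O(1)$, and the terms with $i>l+1$ sum to $-\ln\Delta+O(1)$. Hence

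$$\frac1\theta-\frac1{1-\theta}=O(1),$$

so $\theta$ is bounded away from $0$ and $1$. It follows that $|o_l(i)|\ge c/(1+|i-l|)$ for these $l$. Therefore

$$\alpha_2\ge c\Delta\ln^2\Delta\qquad\text{and}\qquad\alpha_1\ge\sum_l|o_l(l)|\,\|o_l\|_1\ge c\Delta\ln\Delta.$$

Substituting in (8) and using $\Delta^{h-1}\ge n/(2\Delta)$ proves (b).

For (c), take $d_2=-d_1=d$ and let $d\to0$. The roots of (6) with $\lambda=1$ are $1\pm\sqrt{1+d^2}$, so all the entries of $o_1$ and $o_2$ tend to $1/\sqrt2$ in modulus. Thus $\alpha_1\to2^{3/2}$. Since $2^{h-1}\ge n/4$, the second quantity in (8) tends to at least $n^{3/2}/(3\sqrt2)$, which exceeds $n^{3/2}/5$. Dividing by $n^2$ proves (c). □

### Proof of Proposition 6.1

On $K_n$, the matrix $L_\mu+\frac12(\mu\mathbf 1^\top+\mathbf 1\mu^\top)$ is diagonal. Theorem 4.1 with $h=1$ and $R\le2$ gives $\Gamma_{\rm node}(K_n)\le C\ln^2n$.

For edge weights, take a Hamiltonian path rooted at one end. Its eligible edges cut it into pieces of at most four nodes. We can therefore choose $E_0$ so that $T_0$ is a path with $2^j\ge n/8$ nodes, and this path belongs to $\mathcal T_j$. By Lemmas 5.0.1 and 5.0.2, some weighting of the Hamiltonian path has gain greater than $\sqrt n/5$, since $\frac23\sqrt{n/8}>\sqrt n/5$. Give the remaining edges sufficiently small positive weights.

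On the barbell, apply the rank-two correction above inside each clique, and erase the off-diagonal entries of the two edges joining the cliques to the path. This changes $L_\mu$ by a Hermitian matrix of rank at most eight. The result is block diagonal, with the path as one block and each clique node as a singleton. Apply Theorem 4.1 with $h=1$, $R\le8$, and $Y$ the set of clique nodes. It gives $\|Q\|\le C\ln^2n$, and testing $Q$ on the indicators of the two cliques concludes the proof. □
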